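# CFR-PSRL Pays for Pairs of Sequences: A Nearly Tight Lower Bound in Extensive Games with Imperfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Li and Zhu (2020) brought posterior sampling to two-player zero-sum extensive games by combining it with counterfactual regret minimization (CFR). The guarantee for their algorithm, CFR-PSRL, grows with the size of the game tree. Later model-free algorithms reach exploitability about $\sqrt{N/T}$ after $T$ episodes when each player has at most $N$ sequences. We show that this gap belongs to the algorithm itself. Over perfect-recall games and all priors, the worst-case expected exploitability of CFR-PSRL with standard CFR is $N/\sqrt T$, up to powers of $\ln N$, for large $N$ and every $T\ge N^2$. The lower bound uses games of constant depth with known rewards and independent priors on the chance nodes. These games depend on $T$ and contain exponentially small reward differences. The upper bound removes both the $\ln T$ factor and the chance-node term from the original guarantee.

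## 1 Introduction

Posterior sampling for reinforcement learning (PSRL) explores by acting on an environment drawn from the posterior (Osband et al., 2013). With one agent, little is lost by this simple rule. In tabular episodic problems its Bayesian regret is minimax optimal under arbitrary priors, to leading order and up to logarithms (Goo & Hong, 2026).

For zero-sum games with imperfect information, Zhou et al. (2020) proposed CFR-PSRL. It runs CFR on posterior samples and collects data by a special interaction rule: each player tries the strategy that, according to a fresh sample, has been most underestimated so far. Their exploitability bound contains the term $\sqrt{|Z|\ln(|Z|T)/T}$, where $Z$ is the set of terminal histories.

The number $|Z|$ can be as large as the product of the players' numbers of sequences, or larger. The best model-free bounds depend only on the sum (Bai et al., 2022; Fiegel et al., 2023). In view of the single-agent result, one might expect a better analysis of CFR-PSRL to give the sum as well.

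We prove that no such analysis exists for CFR-PSRL with standard CFR. For each large enough horizon, we construct a game on which the $\sqrt{|Z|/T}$ term is attained up to a logarithm, with $|Z|$ nearly quadratic in the number of sequences. The prior is correctly specified and independent across chance nodes. We also prove an upper bound that matches this example up to logarithms of the game size. To our knowledge, this is the first lower bound separating CFR-PSRL from the minimax rate by a polynomial factor.

## 2 Preliminary

This section fixes the setting and the exact version of the algorithm under study.

### 2.1 Problem formulation

We consider finite two-player zero-sum extensive games with perfect recall and terminal rewards in $[-1,1]$. The tree and its information sets are known. An *environment* $d$ specifies the chance probabilities and reward distributions, and $u^i(\sigma|d)$ is player $i$'s expected reward under the profile $\sigma$.

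The true environment $d^*$ is drawn from a known prior. The learner controls both players and observes the full history and reward of every game it plays. It aims to minimize
$$expl(\sigma|d^*)=\sum_{i=1}^2\max_{\sigma'^i}u^i(\sigma'^i,\sigma^{-i}|d^*).$$

A player's *sequence* at a history is the list of that player's earlier information sets and actions. Let $X$ and $Y$ count the sequences of players 1 and 2, including the empty ones. Let $M$ count the pairs of sequences that occur at terminal histories. Then $M\le\min\{|Z|,XY\}$.

### 2.2 Counterfactual regret minimization

By *standard CFR* we mean the algorithm of Zinkevich et al. (2008), with simultaneous updates and zero initial regrets. Each information set chooses actions in proportion to the positive parts of their cumulative counterfactual regrets, and uniformly if none is positive. The profile $\sigma_t$ is computed from the regrets of episodes before $t$, and is then evaluated in an environment $d_t$. The resulting regret is
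$$\hat R^i_T=\max_{\sigma^i}\sum_{t\le T}\big[u^i(\sigma^i,\sigma_t^{-i}|d_t)-u^i(\sigma_t|d_t)\big].$$

Two standard facts from that paper hold for any sequence of environments. The regret against a pure strategy is the sum of the counterfactual regrets of its actions, over the information sets that its own actions allow. At an information set with $A$ actions, each such regret is at most $2\sqrt{AT}$. In particular,
$$\hat R^1_T+\hat R^2_T\le 2(X+Y)\sqrt T.\tag{1}$$

### 2.3 Posterior sampling with CFR

Let $\mathcal F_t$ contain all observations and samples from before episode $t$, and let $\mathbb P_t$ be the posterior given $\mathcal F_t$. Episode $t$ of CFR-PSRL has three steps.

1. Draw $d_t$ and $\tilde d_t$ independently from $\mathbb P_t$.
2. For each player $i$, choose
$$\tilde\sigma^i_t\in\arg\max_{\sigma^i}\sum_{\tau\le t}\big[u^i(\sigma^i,\sigma_\tau^{-i}|\tilde d_t)-u^i(\sigma^i,\sigma_\tau^{-i}|d_\tau)\big].\tag{2}$$
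3. Play a first game with $(\tilde\sigma^1_t,\sigma^2_t)$ and a second with $(\sigma^1_t,\tilde\sigma^2_t)$. Update the posterior, and update CFR using $d_t$.

The output $\bar\sigma_T$ is the usual reach-weighted average of $\sigma_1,\dots,\sigma_T$. Zhou et al. (2020, Theorem 1) bound its expected exploitability by a bound on $(\hat R_T^1+\hat R_T^2)/T$ plus
$$O\Big(\sqrt{|Z|\ln(|Z|T)/T}+\sqrt{|H^{\mathcal C}|D^{\mathcal C}A\ln(|H^{\mathcal C}|T)/T}\Big).\tag{3}$$
Here $H^{\mathcal C}$ is the set of chance nodes, $D^{\mathcal C}$ is the largest number of them on a path, and $A$ is the largest number of actions at a node.

## 3 Method

Rule (2) visits only the strategies whose cumulative error is currently largest. A strategy can therefore gain error without being tested, as long as another one stays ahead of it. Our game supplies a succession of temporary leaders. Behind them, three groups of strategies take turns gaining a lasting error, whose source is almost never observed.

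Given integers $n,m,T$, set
$$L=\Big\lceil\frac T{8m}\Big\rceil,\qquad q=\frac{100\ln n}{n},\qquad \epsilon=\frac{\sqrt{n/L}}{1000\ln n},\qquad \kappa=\frac{\epsilon}{40}.$$

**The prior.** Player 1 has $3n$ *rows*, split into three groups of size $n$. Player 2 has $m$ *spike tables* $\mathsf S_1,\dots,\mathsf S_m$ and three *drift tables* $\mathsf D_g$. Groups and drift tables are indexed modulo 3. A *coin* is a chance node with outcomes $\pm1$.

- Each row $r$ of group $g$ has a coin at $\mathsf D_g$ with mean $\epsilon\theta_r$, where $\theta_r$ is uniform on $\{-1,1\}$.
- Each row $r$ of group $j+1$ has a coin at $\mathsf S_j$ with mean $\epsilon\chi_{rj}$, where $\chi_{rj}$ is Bernoulli($q$).

All these parameters are independent, and nothing else is unknown.

**The schedule.** Episodes 1 to 3 are a warm-up. They are followed by *cycles* $j=1,\dots,m$, each made of three *phases*:

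| Phase $k$ | Name | Table $b_k$ | Direction $\delta_k$ | Length |
|---|---|---|---|---|
| $3j-2$ | rise | $\mathsf S_j$ | $+1$ | $3L$ |
| $3j-1$ | drift | $\mathsf D_j$ | $+1$ | $\min\{j,3\}L$ |
| $3j$ | fall | $\mathsf S_j$ | $-1$ | $3L$ |

Define $t_k$ so that phase $k$ consists of episodes $t_k+2,\dots,t_{k+1}+1$. Thus $t_1=2$. The phases have total length $(9m-3)L\ge T$, and the run stops at episode $T$.

Table $b$ offers a set of *tickets*: ticket 0, with $\delta_0=0$, and every ticket $k\ge1$ with $b_k=b$.

**The game.** Each player observes only their own actions.

1. Player 1 chooses $a\in\{\alpha,\beta,\mathsf{in}\}$. After $\mathsf{in}$, player 1 also chooses a row $r$.
2. Player 2 quits or plays. Quitting ends the game, and player 1 receives 1 if $a\ne\mathsf{in}$ and $\kappa$ otherwise.
3. Player 2 chooses a table $b$.
4. If $a=\mathsf{in}$ and row $r$ has a coin at $b$, the coin is tossed, with outcome $o$. Otherwise $o=0$.
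5. Player 2 chooses a ticket $k$ of table $b$.
6. If $a=\mathsf{in}$, player 1 chooses a sign $s\in\{-1,1\}$. Otherwise $s=0$.

Player 1 then receives
$$\tfrac12\,s\,\delta_k\,o-\mu_a-\big(v_a(k)-\bar v_a\big),\qquad(\mu_\alpha,\mu_\beta,\mu_{\mathsf{in}})=(\tfrac13,0,\kappa).\tag{4}$$

The terms $v_a$ make CFR follow the schedule. Put $\lambda_k=T^{-20(3m+1-k)}$ for $0\le k\le3m$. Let $v_a(0)=\lambda_0$ for all $a$, and for $k\ge1$ let
$$v_\beta(k)=\lambda_k,\qquad v_\alpha(k)=(\tfrac{17}2-5t_k)\lambda_k,\qquad v_{\mathsf{in}}(k)=-v_\alpha(k)-v_\beta(k).$$
The constant $\bar v_a$ is the mean of $v_a(k)$ when the table, and then the ticket, are chosen uniformly.

A play has at most seven moves. We have $X=9n+4$ and $Y=5m+9$, and both $M$ and $|Z|$ are $\Theta(nm)$.

**Theorem 1.** *Let $C=10^5$, $C\le m\le n/(C\ln n)$ and $T\ge8nm$. Run CFR-PSRL with standard CFR on the game above, with any tie-breaking in (2). With probability at least $7/8$ over $d^*$ and the run,*
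$$expl(\bar\sigma_T|d^*)\ge\frac1{C\ln n}\sqrt{\frac{nm}T}.$$

**Theorem 2.** *For every game as in Section 2.1, every prior and every $T$, CFR-PSRL satisfies*
$$\mathbb E\,expl(\bar\sigma_T|d^*)\le\frac{\mathbb E[\hat R^1_T+\hat R^2_T]}T+608\sqrt{\frac{M\ln(eM)}T}.$$

**Corollary 3.** *Let $\mathcal E(N,T)$ be the supremum of the expected exploitability of CFR-PSRL with standard CFR, over all such games with $X,Y\le N$ and all priors. There are absolute constants $c_1,c_2>0$ such that, for all large $N$ and all $T\ge N^2$,*
$$\frac{c_1}{\ln^{3/2}N}\cdot\frac N{\sqrt T}\le\mathcal E(N,T)\le c_2\sqrt{\ln N}\cdot\frac N{\sqrt T}.$$

These results have three consequences.

First, they show how far (3) can be improved for this algorithm. The chance-node term and the $\ln T$ can be deleted, and $|Z|$ can be replaced by $M$. What remains is tight in the worst case, up to logarithms of the game size.

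Second, the hard games are easy for other algorithms. Consider a game of length $H$ with rewards in $[0,1]$, in which a player has $A_{\mathcal X}$ information-set–action pairs. Balanced FTRL gives that player regret $O(\sqrt{HA_{\mathcal X}T\ln(A_{\mathcal X}/\delta)})$ with probability $1-\delta$ (Fiegel et al., 2023, Section 4). After padding our game with forced moves and rescaling its rewards, this yields exploitability $O(\sqrt{n\ln n/T})$ with probability $7/8$. Take the largest allowed $m$ and $T=8nm$. Then Balanced FTRL reaches $O(\ln n/\sqrt n)$, while CFR-PSRL is still at $\Omega(1/\ln n)$.

Third, the loss comes from exploration. A pure strategy in our game allows at most three information sets, so Section 2.2 gives $\hat R^i_T/T=O(\sqrt{n/T})$. CFR thus solves the sampled games quickly, but the samples remain wrong.

### 3.1 Proof sketch of Theorem 1

Regret matching ignores scale, so very small rewards can control it. In episode 2, ticket $k$ incurs a debt that it finishes repaying at time $t_k$. From then on it outweighs all earlier tickets.

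**Lemma 1.** *Under the hypotheses of Theorem 1, let $t\le T$ and suppose that $\sigma^1_\tau(\mathsf{in})=0$ for $2\le\tau\le t$. Then the following hold for $2\le\tau\le t$.*

*(a) $\sigma^2_\tau$ does not quit, and $\sigma^1_\tau(\beta)=1$ if $\tau\ge3$.*

*(b) If $\tau\le3$, then $\sigma^2_\tau$ chooses a spike table.*

*(c) If $\tau$ is in phase $k$, then $\sigma^2_\tau$ chooses table $b_k$ and ticket $k$ with probability at least $1-T^{-17}$.*

Let $h_g(t)$ count the episodes up to $t$ that are scheduled at $\mathsf D_g$. During cycle $j$,
$$h_j(t)\le jL,\qquad h_{j-1}(t)=(j-1)L,\qquad h_{j+1}(t)=(j-2)^+L.\tag{5}$$
Let $\phi(t)\in[0,3L]$ be the number of rise episodes minus the number of fall episodes so far in the current cycle. While the posterior stays close to the prior, rule (2) selects a row $r$, of group $g$, that approximately maximizes
$$|\tilde\theta_r\,h_g(t)+\tilde\chi_{rj}\,\phi(t)|.$$

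In the drift phase, some row of group $j+1$ almost always has $\tilde\theta_r=\tilde\chi_{rj}=1$. Its score is about $(j+1)L$ or more. Group $j$ is therefore not explored during the phase in which its drift coins could be tossed.

It remains to keep the spike coins unlearned, so that the fall cancels the rise. Group $j-1$ is ahead of every row in group $j+1$ whose sampled spike is zero. A given spike coin is therefore tossed in only an $O(q)$ fraction of its cycle, too rarely to move its posterior. An induction combines these two observations.

**Lemma 2.** *Under the hypotheses of Theorem 1, with probability at least $7/8$ we have $\sigma^1_t(\mathsf{in})=0$ for all $2\le t\le T$.*

On this event, player 2 spends a constant fraction of the episodes at a drift table. An opponent who knows one of the corresponding signs $\theta_r$ earns $\Omega(\epsilon)$. Appendix A gives the full proof, and Appendix B proves Theorem 2 and Corollary 3.

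## 4 Related Work

**Extensive games with an unknown environment.** Kozuno et al. (2021), Bai et al. (2022) and Fiegel et al. (2023) developed model-free algorithms. The last two have sample complexity linear in $X+Y$, up to logarithms and depth factors. The accompanying lower bounds apply to all algorithms, so they cannot separate one algorithm from another. Zhang & Sandholm (2021) study optimistic model-based methods. Their $\Omega(\sqrt{\ln T/T})$ lower bound concerns confidence $1-1/\mathrm{poly}(T)$, and does not conflict with Theorem 2.

**Posterior sampling in games.** O'Donoghue et al. (2021) and Li et al. (2024) show that Thompson sampling can fail against an opponent that the learner does not control. In our example the learner controls both players. Abe et al. (2026) analyze a different self-play rule, which plays an equilibrium of one sampled matrix, for matrix games with a unique equilibrium. Theorem 1 does not cover that rule.

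**Techniques.** The telescoping step in Theorem 2 is due to Zhou et al. (2020, Lemma 1). Transferring a confidence bound from the true environment to a posterior sample follows Russo & Van Roy (2014). Removing $\ln T$ by letting the confidence level vary with the count follows the bandit analysis of Bubeck & Liu (2013). Exponentially small payoffs were used to slow fictitious play by Brandt et al. (2013). The delay caused by accumulated negative regret appears in the study of regret matching by Anagnostides et al. (2025). Lemma 1 combines these last two devices.

## 5 Conclusions and Discussions

We determined the worst-case Bayesian rate of CFR-PSRL in terms of the number of sequences, up to logarithms of that number. The number of episodes it needs is nearly quadratic, although a nearly linear number suffices for other algorithms.

The example has limits. It depends on $T$, has large constants, and steers CFR through reward differences as small as $T^{-O(m)}$. It therefore says little about the poker experiments of Zhou et al. It also relies on negative regrets being stored, so it does not apply to CFR+. We leave open whether a similar separation holds for CFR+, for uniform Dirichlet priors, or for rewards of polynomial precision.

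## References

K. Abe, K. Ariu, and P.-A. Wang. Thompson sampling for learning in zero-sum games. arXiv:2610.18899, 2026.

I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, and T. Sandholm. Convergence of regret matching in potential games and constrained optimization. arXiv:2510.17067, 2025.

Y. Bai, C. Jin, S. Mei, and T. Yu. Near-optimal learning of extensive-form games with imperfect information. *ICML*, 2022.

F. Brandt, F. Fischer, and P. Harrenstein. On the rate of convergence of fictitious play. *Theory of Computing Systems*, 53, 2013.

S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. *NeurIPS*, 2013.

C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, and M. Valko. Adapting to game trees in zero-sum imperfect information games. *ICML*, 2023.

T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

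T. Kozuno, P. Ménard, R. Munos, and M. Valko. Model-free learning for two-player zero-sum partially observable Markov games with perfect recall. arXiv:2106.06279, 2021.

Y. Li, L. Liu, W. Pu, H. Liang, and Z.-Q. Luo. Optimistic Thompson sampling for no-regret learning in unknown games. arXiv:2402.09456, 2024.

B. O'Donoghue, T. Lattimore, and I. Osband. Matrix games with bandit feedback. *UAI*, 2021.

I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4), 2014.

B. H. Zhang and T. Sandholm. Finding and certifying (near-)optimal strategies in black-box extensive-form games. *AAAI*, 2021.

Y. Zhou, J. Li, and J. Zhu. Posterior sampling for multi-agent reinforcement learning: solving extensive games with imperfect information. *ICLR*, 2020.

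M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. *NeurIPS 20*, 2008.

## A Proof for Theorem 1

The hypotheses imply
$$n\le L\le\frac T{4m},\qquad T\le8mL,\qquad t_k\le2T,\qquad \epsilon\le\frac1{1000\ln n},\qquad |v_a(k)-\bar v_a|\le T^{-18}.$$
In particular, all rewards lie in $[-1,1]$.

Write $\epsilon\zeta_{rb}$ for the mean of the coin of row $r$ at table $b$, with $\zeta_{rb}=0$ if there is no such coin. Likewise set $\chi_{rj}=0$ outside group $j+1$. A further subscript $t$ denotes the value in $d_t$, and an added tilde denotes the value in $\tilde d_t$.

Define the *exposure* of table $b$ in episode $t$ by
$$e_t(b)=\sum_k\delta_k\Pr\nolimits_{\sigma_t^2}(\text{play},b,k).$$
Against $\sigma^2_t$, the coin term in (4) contributes $\frac\epsilon2s\sum_b\zeta_{rb}e_t(b)$ to the value of the pure strategy $(\mathsf{in},r,s)$. No other term depends on the environment.

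### A.1 Proof of Lemma 1

**First moves.** In episode 1 all choices are uniform, so the coin term averages to zero. The actions $\alpha,\beta,\mathsf{in}$ have values $\frac13,\frac12,0$ and regrets $\frac1{18},\frac4{18},-\frac5{18}$. Their probabilities in episode 2 are therefore $\frac15,\frac45,0$.

For player 2, playing is strictly better than quitting in episode 1, and in every episode in which $\mathsf{in}$ has probability zero. So player 2 does not quit in episodes $2,\dots,t$.

Now consider the ticket choice at a table. The coin term contributes nothing to player 2's counterfactual values in episodes $1,\dots,t$. We drop the terms $\mu_a-\bar v_a$, which are common to all tables and tickets. In episode 1, ticket 0 then has value $\lambda_0$ and every other ticket has value 0. Hence every table uses ticket 0 in episode 2.

It follows that player 1's regrets after episode 2 are, up to errors of at most $2T^{-18}$,
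$$\big(-\tfrac{19}{90},\ \tfrac{26}{90},\ -\tfrac{19}{90}-\kappa\big).\tag{6}$$
While $\beta$ is played, its regret is unchanged and that of $\alpha$ decreases. This proves (a).

**Tickets.** Ticket 0 always has value $\lambda_0$. Ticket $k\ge1$ has value 0 in episode 1, value $(\frac52-t_k)\lambda_k$ in episode 2, and value $\lambda_k$ afterwards. Its cumulative value after episode $\tau\ge2$ is
$$(\tau+\tfrac12-t_k)\lambda_k.\tag{7}$$
Call ticket $k\ge1$ *open* in episode $\tau$ if $t_k<\tau$, and call ticket 0 always open.

We claim that from episode 2 on, each table uses only open tickets, and uses its largest open ticket with probability at least $1-T^{-18}$. This holds in episode 2. Suppose it holds through episode $\tau$. The value obtained at the table in each episode so far then lies in $[0,\lambda_l]$, where $l$ was its largest open ticket in that episode. By (7), every ticket with $t_k>\tau$ has negative regret.

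Let $k$ be the table's largest ticket that is open in episode $\tau+1$. If $k=0$, its regret is positive and has not changed since episode 1. If $k\ge1$, its regret after episode $t_k$ was at least
$$\lambda_k/2-T\lambda_{k-1}\ge\lambda_k/4,$$
and it has not decreased since. Each smaller ticket has regret at most $T\lambda_{k-1}$. The smaller tickets therefore receive total probability at most $4(m+3)T^{-19}\le T^{-18}$. The claim follows.

**Tables.** The counterfactual value of a table is the value obtained at its ticket choice. In episode 1 this is $\lambda_0$ divided by its number of tickets. That is $\lambda_0/3$ for a spike table and at most $\lambda_0/4$ for a drift table, and the average lies strictly between these two numbers. In episode 2 all tables have value $\lambda_0$. Player 2 is therefore uniform on the spike tables in episodes 2 and 3, which proves (b).

We prove (c) by induction on $k$. In episodes $\tau\le t_{k+1}$, all table values lie in $[0,\lambda_{k-1}]$, except that $b_k$ has value at least $(1-T^{-18})\lambda_k$ when $\tau>t_k$.

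In episode $t_k+1$, table $b_k$ has probability at most $1/2$. For $k=1$ this was just shown. For $k>1$ it follows from the induction hypothesis, because $b_k\ne b_{k-1}$. After that episode, the regret of $b_k$ is at least
$$-T\lambda_{k-1}+\tfrac12\big((1-T^{-18})\lambda_k-\lambda_{k-1}\big)\ge\lambda_k/4.$$
It does not decrease through episode $t_{k+1}$, while every other table has regret at most $T\lambda_{k-1}$.

So $b_k$ has probability at least $1-T^{-18}$ throughout phase $k$. Its largest open ticket during that phase is $k$, because $b_{k+1}\ne b_k$. Together with the claim about tickets, this proves (c). ∎

Let $e^0_\tau(b)=\delta_k\mathbb 1\{b=b_k\}$ in phase $k$, and let $e^0_\tau=0$ in the warm-up. Under the hypothesis of Lemma 1,
$$\sum_{\tau\le t}\sum_b|e_\tau(b)-e^0_\tau(b)|\le3+2T^{-16}\le4.\tag{8}$$

### A.2 Proof of Lemma 2

The likelihood factors over the coins, so their parameters are independent under every $\mathbb P_t$. Let $\bar\theta_{r,t}$ be the posterior mean of $\theta_r$. Call episode $t$ *regular* if both of the following hold.

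- **(R1)** Either $t=1$ or $\sigma^1_t(\mathsf{in})=0$.
- **(R2)** Every spike coin has $\mathbb P_t(\chi_{rj}=1)\in[q/2,2q]$, and every row has $|\bar\theta_{r,t}|\le n^{-2}$.

Let $I_t$ indicate that episodes $1,\dots,t$ are all regular. It is $\mathcal F_t$-measurable, and $I_1=1$. Put $Q=50qL$.

**Step 1: six likely events.** We use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $e^x$ with probability at most $e^{-x}$. We also use the maximal Azuma–Hoeffding inequality. For a martingale with at most $\nu$ increments, each in a predictable interval of length 2, it bounds the probability of ever deviating by more than $x$ by $2e^{-x^2/(2\nu)}$.

**(E1)** *No drift coin is tossed in episode 1.*

The first game tosses one with probability at most $1/m$, since player 2 is uniform. The second does so with probability at most $1/9$, since player 1 is uniform.

For the next event, generate each coin's outcomes in advance, independently given $d^*$, and reveal them in order. Give each spike coin the *budget* $\nu=5Q$, and each drift coin the budget $\nu=Tn^{-11}$.

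**(E2)** *For every coin and every $l\le\nu$, the sum of its first $l$ outcomes has absolute value at most $\epsilon\nu+\sqrt{6\nu\ln n}$.*

There are at most $n^2$ coins, so this fails with probability at most $2/n$.

**(E3)** *For every spike coin $(r,j)$, the sums of $I_t\chi_{rj,t}$ and of $I_t\tilde\chi_{rj,t}$ over cycle $j$ are both at most $Q$.*

Each sum has at most $9L$ indicator terms, with conditional means at most $2q$. Its exponential therefore has mean at most $\exp(18(e-1)qL)$. By Markov's inequality, the event fails with probability at most $2nm\,e^{-19qL}\le1/n$.

**(E4)** *For every row $r$, of group $g$, and every $t$,*
$$\Big|\sum_{\tau\le t}I_\tau e^0_\tau(\mathsf D_g)(\theta_{r,\tau}-\bar\theta_{r,\tau})\Big|\le L/10.$$

This fails with probability at most $6n\,e^{-L^2/(200T)}\le6n\,e^{-n/(1600m)}\le1/n$.

In cycle $j$, call a row of group $j+1$ a *cover* if $\tilde\theta_{r,t}=\tilde\chi_{rj,t}=1$. Call an episode $t\ge4$ *exceptional* if it has no cover, or if player 2 does not choose the scheduled table in its first game.

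**(E5)** *At most $Tn^{-11}$ episodes with $I_t=1$ are exceptional.*

When $I_t=1$, posterior independence and Lemma 1 bound the conditional probability of an exceptional episode by $(1-q/8)^n+T^{-17}\le n^{-12}$. By Markov's inequality, the event fails with probability at most $1/n$.

Finally, let $W_t$ be the coin term in the counterfactual value of $\mathsf{in}$ under $(\sigma_t,d_t)$. It equals $\epsilon/2$ times a linear combination of the $\zeta_{rb,t}$. The coefficients are $\mathcal F_t$-measurable, and their absolute values sum to at most 1.

**(E6)** *For every $t$, we have $\sum_{\tau=3}^tI_\tau(W_\tau-\kappa)<1/5$.*

Here $|W_t|\le\epsilon/2$, and $\mathbb E[W_t|\mathcal F_t]\le\epsilon q\le\kappa/2$ when $I_t=1$. Take $\eta=4\kappa/\epsilon^2=1/(10\epsilon)$. Hoeffding's lemma gives
$$\mathbb E\big[e^{\eta I_t(W_t-\kappa)}\,\big|\,\mathcal F_t\big]\le e^{I_t(-\eta\kappa/2+\eta^2\epsilon^2/8)}=1.$$
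By Ville's inequality, the event fails with probability at most $e^{-1/(50\epsilon)}\le1/n$.

The total failure probability is at most $1/9+1/m+6/n<1/8$. Assume from now on that all six events hold. We fix $t<T$ with $I_t=1$ and show that $I_{t+1}=1$.

**Step 2: the scores in rule (2).** In episode $\tau$, the objective in (2) is zero for $\alpha$ and $\beta$. For $(\mathsf{in},r,s)$ it is $\frac\epsilon2sF_\tau(r)$, where
$$F_\tau(r)=\sum_{\tau'\le\tau}\sum_b(\tilde\zeta_{rb,\tau}-\zeta_{rb,\tau'})\,e_{\tau'}(b).$$
The objective of any strategy is an average of these values. So, whatever the tie-breaking, $\tilde\sigma^1_\tau$ reaches only rows that maximize $|F_\tau|$.

Let $\tau\le t$ lie in cycle $j$, and let $r$ be in group $g$. We claim that
$$\big|F_\tau(r)-\tilde\theta_{r,\tau}h_g(\tau)-\tilde\chi_{rj,\tau}\phi(\tau)\big|\le\begin{cases}L/4&\text{in every phase,}\\ Q+8&\text{in phase 1.}\end{cases}\tag{9}$$

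By (8), replacing $e$ by $e^0$ changes $F_\tau(r)$ by at most 8. After this replacement, the terms involving $\tilde d_\tau$ are exactly those subtracted in (9), because each completed fall cancels its rise.

The terms involving the samples $\theta_{r,\tau'}$ total at most $L/10+Tn^{-2}$ in absolute value, by (E4) and (R2). Those involving the spike samples total at most $mQ\le L/10$, by (E3). Since $8+Tn^{-2}\le L/20$, the first bound follows. In phase 1 there are no drift terms and only one spike table has been scheduled, which gives the second bound.

**Step 3: every coin stays within its budget.** By (R1), the second game of episodes $2,\dots,t$ tosses no coin. Consider the first game of a non-exceptional episode $\tau\le t$ in cycle $j$. There are three cases.

*A drift phase.* By (5) and (9), a cover has
$$F_\tau\ge(j-2)L+3L-L/4=jL+3L/4.$$
Every row of group $j$ has $|F_\tau|\le jL+L/4$. No row of group $j$ is chosen, so no coin is tossed.

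*A rise or fall other than phase 1.* Some group $g$ has $h_g(\tau)=h_{j+1}(\tau)+L$. This is group $j-1$ if $j\ge2$, and group 1 in phase 3. Its rows have $|F_\tau|\ge h_{j+1}(\tau)+3L/4$. A row of group $j+1$ with $\tilde\chi_{rj,\tau}=0$ has $|F_\tau|\le h_{j+1}(\tau)+L/4$. So the coin $(r,j)$ can be tossed only if $\tilde\chi_{rj,\tau}=1$.

*Phase 1.* A cover has $F_\tau\ge\phi(\tau)-Q-8$, and a row with $\tilde\chi_{r1,\tau}=0$ has $|F_\tau|\le Q+8$. The conclusion of the previous case therefore holds after the first $2Q+16$ episodes of the phase.

By (E1) and Lemma 1(b), no drift coin is tossed in the warm-up. Drift coins are thus tossed only in exceptional episodes, which by (E5) is at most $Tn^{-11}$ times. Using (E3) as well, each spike coin is tossed at most
$$4+Tn^{-11}+Q+(2Q+16)\le5Q$$
times through episode $t$, where the 4 accounts for the warm-up.

**Step 4: the next episode is regular.** Suppose a coin with budget $\nu$ has shown outcomes $o_1,\dots,o_l$, with $l\le\nu$. We use (E2) and the inequality $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$. For every $\zeta\in\{-1,0,1\}$,
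$$\Big|\sum_{l'\le l}\ln(1+\epsilon\zeta o_{l'})\Big|\le2\epsilon^2\nu+\sqrt{6\epsilon^2\nu\ln n}.\tag{10}$$

For a spike coin, $\epsilon^2\nu=1/(40\ln n)$, so the right side is less than $\ln2$. The likelihood ratio of $\chi=1$ to $\chi=0$ lies in $[1/2,2]$. The posterior probability of $\chi=1$ therefore lies in $[q/2,2q]$.

For a drift coin, $\epsilon^2\nu\le n^{-9}$, so the right side is at most $n^{-2}$. The posterior mean is the hyperbolic tangent of half the log-likelihood ratio, and so has absolute value at most $n^{-2}$. This proves (R2) for episode $t+1$.

Condition (R1) for episode 2 was shown in Section A.1. For $t\ge2$, equation (6), Lemma 1(a) and (E6) bound the regret of $\mathsf{in}$ after episode $t$ by
$$-\tfrac{19}{90}+2T^{-17}+\sum_{\tau=3}^t(W_\tau-\kappa)<0.$$
The regret of $\beta$ is positive, so $\sigma^1_{t+1}(\mathsf{in})=0$. Hence $I_{t+1}=1$, and by induction $I_T=1$. ∎

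### A.3 The exploitability

Work on the event of Lemma 2. By playing and taking ticket 0, player 2 obtains at least $-T^{-18}$ against $\bar\sigma^1_T$.

The first $j=\lfloor(T-3)/(9L)\rfloor$ cycles are complete by episode $T$, so
$$h_j(T)\ge jL\ge(T-3)/9-L.$$
Let player 1 choose $\mathsf{in}$, any row $r$ of group $j$, and the sign $s$ equal to the true value of $\theta_r$. The value of this strategy against $\bar\sigma^2_T$ is the average of its values against the $\sigma^2_t$. By (8), and because $\phi(T)\le3L$, it is at least
$$\frac\epsilon{2T}\big(h_j(T)-3L-4\big)-\kappa-T^{-18}\ge\frac\epsilon{20}-\frac\epsilon{40}-T^{-18}.$$
Adding the two players' values and using $L\le T/(4m)$ gives
$$expl(\bar\sigma_T|d^*)\ge\frac\epsilon{50}\ge\frac1{25000\ln n}\sqrt{\frac{nm}T}.\qquad∎$$

## B Proofs for Theorem 2 and Corollary 3

Put $\ell=\ln(eM)$ and $B=\sqrt{MT\ell}$. Fix a player $i$, and write $\hat\sigma_t=(\tilde\sigma^i_t,\sigma^{-i}_t)$. If $R$ is player $i$'s reward in a game, let $\psi$ be either $(1+R)/2$ or $(1-R)/2$. Let $J(\sigma|d)\in[0,1]$ be the expectation of $\psi$. Notation from the lower-bound construction is not used in this appendix.

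**Lemma 3.** *Let $d'_t=d_t$ for all $t$, or $d'_t=\tilde d_t$ for all $t$. For either choice of $\psi$,*
$$\mathbb E\sum_{t\le T}\big[J(\hat\sigma_t|d^*)-J(\hat\sigma_t|d'_t)\big]\le76B.$$

*Proof.* If $T<M\ell$, the sum is at most $T\le B$. Otherwise, let $K\ge0$ be the largest integer with $4^KM\ell\le T$. Then
$$M\ell\,2^K\le B,\qquad T2^{-K}\le2B.$$
The *level* of a number $x\ge\ell$ is the largest $k\le K$ with $x\ge\ell4^k$. Put $\eta_k=2^{-k}$.

We use the following counting fact. Consider a sequence that starts at zero and has increments in $[0,1]$. Its increments from points below $\ell$ total at most $2\ell$. Its increments from points of level $k<K$ total at most $4\ell4^k$.

**Grouping terminal histories.** Group the terminal histories by their pair $p$ of sequences. Then
$$J(\sigma|d)=\sum_pw_p(\sigma)f_p(d).$$
Here $w_p$ is the product of the two players' reach probabilities. The factor $f_p\ge0$ sums, over the group, the chance reach probability times the mean of $\psi$.

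Let $o_{t,p}$ equal $\psi$ if the game played with $\hat\sigma_t$ ends in group $p$, and 0 otherwise. Given $d^*$, $\mathcal F_t$ and $\hat\sigma_t$, its mean is $a_{t,p}=w_p(\hat\sigma_t)f_p(d^*)$. Both $\sum_po_{t,p}$ and $\sum_pa_{t,p}$ are at most 1. Define
$$S_{t,p}=\sum_{\tau<t}o_{\tau,p},\qquad V_{t,p}=\sum_{\tau<t}w_p(\hat\sigma_\tau),\qquad A_{t,p}=V_{t,p}f_p(d^*).$$

If $o\in[0,1]$ has mean $a$ and $|\eta|\le1$, then $\mathbb Ee^{\eta o}\le e^{(\eta+\eta^2)a}$. So, given $d^*$,
$$\exp\big(\eta(S_{t,p}-A_{t,p})-\eta^2A_{t,p}\big)\ \text{ is a supermartingale in }t.\tag{11}$$

**A lower estimate that also holds for the samples.** Set
$$U_{t,p,k}(d)=\eta_kS_{t,p}-(\eta_k+\eta_k^2)V_{t,p}f_p(d),\qquad \beta_k=\ell\,(1+2(K-k)),$$
$$\Delta_t(d)=\sum_p\sum_{k=0}^K\eta_k\big(U_{t,p,k}(d)-\beta_k\big)^+.$$
The function $\Delta_t$ is $\mathcal F_t$-measurable, and $d'_t$ has the same conditional law as $d^*$. By (11) and $x^+\le e^x$,
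$$\mathbb E\Delta_t(d'_t)=\mathbb E\Delta_t(d^*)\le M\sum_{k=0}^K2^{-k}e^{-\beta_k}\le2^{-K}.\tag{12}$$

Let $\gamma_k=2\eta_k(1+K-k)$. Put $\Gamma(x)=1$ for $x<\ell$, and $\Gamma(x)=\min\{1,2\gamma_k\}$ for $x$ of level $k$. Define
$$\hat f_{t,p}=(1-\Gamma(S_{t,p}))\,S_{t,p}/V_{t,p},$$
with value zero if $S_{t,p}<\ell$.

Suppose that $S=S_{t,p}$ has level $k$, so that $1/\eta_k\le\eta_kS/\ell$. For every environment $d$,
$$(1+\eta_k)V_{t,p}f_p(d)=S-U_{t,p,k}(d)/\eta_k\ge S\big(1-\eta_k\beta_k/\ell-\Delta_t(d)\big).$$
Since $x/(1+\eta_k)\ge x-\eta_k$ for $x\le1$, this gives $V_{t,p}f_p(d)\ge S(1-\gamma_k-\Delta_t(d))$.

For $\gamma,\Delta\in[0,1/2]$ we have $1-\gamma-\Delta\ge(1-2\gamma)(1-2\Delta)$. In every case, therefore,
$$f_p(d)\ge(1-2\Delta_t(d))^+\hat f_{t,p}.$$
It follows that, for all $\sigma$ and $d$,
$$J(\sigma|d)\ge\min\Big\{1,\sum_pw_p(\sigma)\hat f_{t,p}\Big\}-2\Delta_t(d).$$
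Apply this with $(\hat\sigma_t,d'_t)$, and use $J\le1$ and (12). The quantity in the lemma is at most
$$4B+\mathbb E\sum_{t,p}w_p(\hat\sigma_t)\big(f_p(d^*)-\hat f_{t,p}\big)^+.\tag{13}$$

**Summing the estimation errors.** By the counting fact, the terms of (13) with $A_{t,p}<\ell$ total at most $2M\ell\le2B$. Each remaining term is at most
$$a_{t,p}\Gamma(S_{t,p})+a_{t,p}(1-S_{t,p}/A_{t,p})^+.$$

In the first summand, replacing $a_{t,p}$ by $o_{t,p}$ preserves the expectation of the sum over all $t$ and $p$. The counting fact then bounds this sum by
$$2M\ell+M\sum_{k<K}4\ell4^k\cdot2\gamma_k+2\gamma_KT\le2B+48B+8B=58B.$$

For the second summand, let
$$G_k=\max_{t,p}\big[\eta_k(A_{t,p}-S_{t,p})-\eta_k^2A_{t,p}\big]\ge0.$$
By (11) and Ville's inequality, $\Pr(G_k>x)\le Me^{-x}$, so $\mathbb EG_k\le\ell$. When $A_{t,p}$ has level $k$,
$$(1-S_{t,p}/A_{t,p})^+\le\eta_k(1+G_k/\ell).$$
The second summands therefore have expected total at most
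$$\sum_{k<K}4M\ell4^k\cdot2\eta_k+2\eta_KT\le12B.$$
The contributions to (13) add up to $(4+2+58+12)B=76B$. ∎

**Proof of Theorem 2.** Define $\Phi^i_0=0$ and
$$\Phi^i_t(d)=\max_{\sigma^i}\sum_{\tau\le t}\big[u^i(\sigma^i,\sigma^{-i}_\tau|d)-u^i(\sigma^i,\sigma^{-i}_\tau|d_\tau)\big].$$
Every sampled game is zero-sum, so
$$T\cdot expl(\bar\sigma_T|d^*)\le\sum_{i=1}^2\big(\hat R^i_T+\Phi^i_T(d^*)\big).$$

We now use the telescoping argument of Zhou et al. Given $\mathcal F_t$ and $d_t$, the functions $\Phi^i_t$ and $\Phi^i_{t-1}$ are fixed, and $d^*$ and $\tilde d_t$ have the same law. Since $\tilde\sigma^i_t$ attains $\Phi^i_t(\tilde d_t)$,
$$\mathbb E\big[\Phi^i_t(d^*)-\Phi^i_{t-1}(d^*)\big]=\mathbb E\big[\Phi^i_t(\tilde d_t)-\Phi^i_{t-1}(\tilde d_t)\big]\le\mathbb E\big[u^i(\hat\sigma_t|\tilde d_t)-u^i(\hat\sigma_t|d_t)\big].$$

Add and subtract $u^i(\hat\sigma_t|d^*)$, and sum over $t$. Apply Lemma 3 with $\psi=(1-R)/2$ and $d'_t=\tilde d_t$, and again with $\psi=(1+R)/2$ and $d'_t=d_t$. Each application contributes at most $152B$, so $\mathbb E\Phi^i_T(d^*)\le304B$. Summing over the two players proves the theorem. ∎

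**Proof of Corollary 3.** The upper bound follows from Theorem 2, inequality (1) and $M\le N^2$. For the lower bound, apply Theorem 1 with $n=\lfloor N/10\rfloor$ and $m=\lfloor n/(C\ln n)\rfloor$. For large $N$ its hypotheses hold, and $X,Y\le N$. Exploitability is nonnegative, so its expectation is at least $7/8$ of the bound in that theorem. ∎
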